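# Calibrating the Auditors: How Accurate Can Community-based Moderation Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Community Notes scores each note by fitting a latent-factor model to volunteer ratings. Alimohammadi, Huang, Borgs and Chayes showed that a two-stage inverse-variance fit is consistent and has the least asymptotic variance among weighted factorizations. Their theorem requires truthful contributors who each rate a random, constant fraction of all notes. We give a polynomial-time estimator that is asymptotically optimal among *all* estimators, even with a bounded average number of ratings per contributor. In their dense truthful regime, it replaces each inverse noise variance by a Fisher information. It also tolerates unknown conformity, abstention and rounding, provided this behavior is smooth and identifiable. If notes receive about $d$ ratings each, then $d^{1+\eta}$ truthful ratings *on the whole platform*, for any fixed $\eta>0$, suffice to match an oracle that knows the behavior.

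---

Community Notes decides which annotations to display by pooling volunteers' ratings. Each note must be judged from a limited number of them, which raises a basic question: **how accurately can its helpfulness be estimated?**

Alimohammadi et al. [1] fit a matrix factorization, estimate each contributor's residual variance, and refit with inverse-variance weights. Their optimality theorem compares this rule only with other weighted factorizations, and it assumes dense random sampling and truthful reports. Yet their data indicate that minority contributors move toward the majority and avoid controversial notes, and they prove that conformity biases the factorization. This leads to a second question: **what accuracy remains when contributors conform and abstain in unknown ways?**

We answer both questions with one estimator.

1. Under truthful reporting, we determine the optimal asymptotic error among all estimators and attain it without additional data (Theorem 1). The result covers everything from a bounded number of ratings per contributor to a complete matrix.
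2. Under conformity, a small set of audit-free ratings removes the bias, even if the anticipated consensus is never observed. It is enough that contributors differ in how much they conform (Theorem 3).
3. Both statements follow from an efficiency theorem for any smooth, identifiable reporting behavior (Theorem 4).

We use regularity conditions that [1] does not. Note parameters have a density, contributors' noise laws are drawn i.i.d., and the optimality claims require finite Fisher information.

### Related Work

Goyal, Arora and Goel [2] prove an efficiency gain from rater-specific weights in Community Notes, in a reduced model where the user parameters are known. Gamba et al. [3] show that helpfulness must be measured from a chosen viewpoint, and that the average rater's viewpoint is identifiable. We use that viewpoint.

In matrix completion, Chen et al. [4] attain the Cramér–Rao bound for i.i.d. Gaussian noise with at least polylogarithmically many entries per row. Yan, Chen and Fan [5] derive limit laws for spectral estimators under heteroskedastic noise. One-sided completion [6, 7] gives error bounds with very few entries per row, and informative missingness is studied in [8]. Inference for item parameters under a specified response model is developed in [9, 10]. Adaptation to a common unknown noise law goes back to Stone [11], with a matrix version in [12]. Efficiency in mixtures with a known kernel is treated in [13]. In our setting the response model itself is unknown and varies across users.

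Several ingredients are borrowed. Regressing one noisy measurement on summaries of the others appears in [14] and is related to distribution regression [15]. Randomly assigned ratings are used to study selection effects in [16]. The efficiency of empirical characteristic functions is due to [17], and our use of Grothendieck's inequality follows [18]. The lower bound is a truncated van Trees argument [19], with a uniqueness conclusion in the spirit of Hájek [20].

## Community Notes

There are $U$ users and $N$ notes. In the model of [1], user $u$ privately evaluates note $n$ as $r^\star_{un}=\mu+h_u+i_n+f_ug_n+\epsilon_{un}$. The errors are independent and centered, with a user-specific law $Q_u$ of variance $\sigma_u^2$. Absorbing the means of $h_u$ and $f_u$ into the note term gives
$$r^\star_{un}=s_{un}+\epsilon_{un},\qquad s_{un}=a_n+h_u+f_ug_n,\qquad \mathbb Eh_u=\mathbb Ef_u=0 .$$
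Thus $a_n$ is the average private evaluation of note $n$. The efficiency theorem in the appendix of [1] concerns its centered, in-sample version
$$i_n^c=\frac1U\sum_u s_{un}-\frac1{UN}\sum_{u,l}s_{ul}.$$

Write $\omega_{un}=1$ if $u$ submits a report $r_{un}$ on $n$, and $\omega_{un}=0$ otherwise. Let $p$ be a known upper bound on the probability of a report, and put $d=Up$.

## Auditing by Calibration: A Two-Stage Regression

The estimator needs a *reference score* $y_n$ for each note. It must be unbiased but may be extremely noisy. We use two constructions.

* **Split sample.** If reports are truthful and sampled at random, the estimator runs on half of the users. The other half supplies $y_n=(2/d)\sum_u\omega_{un}r_{un}$.
* **Probes.** Otherwise, each note is assigned to a $\mathrm{Poisson}(n_0/N)$ number of new, randomly drawn users. They are exempt from auditing and are assumed to report $r^\star$. The score $y_n$ is $N/n_0$ times the sum of their reports. If $n_0=o(N)$, almost all notes receive no probe.

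Fix $\eta>0$ and let $K=\lceil d^{\eta/3}\rceil$. Divide the notes into $K$ nearly equal folds. To score a fold $\mathcal C$, call the remaining notes *history notes* and number them $1,\dots,N_0$. Let $\chi_1,\chi_2,\dots$ list the functions $\cos(tr)$ and $\sin(tr)$ for rational $t$.

**First stage: profile the users.**

1. On the history notes, form the matrix $G_j$ with zero diagonal and off-diagonal entries
$$G_j(l,l')=\frac1{Up^2}\sum_u\omega_{ul}\omega_{ul'}\chi_j(r_{ul})\chi_j(r_{ul'}).$$
2. Let $\hat\kappa_j$ be its Frobenius projection onto the positive semidefinite matrices with diagonal entries at most $1$. Give note $l$ the coordinates $\hat e_l=(\hat\kappa_j(l,l'))_{j,l'}$, with zeros for $l'>N_0$.
3. For each monomial $\zeta$ in these coordinates and each $j$, set
$$W_{u,(\zeta,j)}=\frac1{N_0p}\sum_{l\le N_0}\omega_{ul}\,\zeta(\hat e_l)\,\chi_j(r_{ul}).$$
The vector $W_u$ is the *profile* of user $u$.

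**Second stage: calibrate the notes.**

1. Let $\psi_1,\psi_2,\dots$ list the cosines and sines of $t\cdot(r,W)$, for finitely supported rational vectors $t$. Summarize note $n\in\mathcal C$ by
$$Z_{n,q}=\frac1d\sum_u\omega_{un}\psi_q(r_{un},W_u).$$
2. For $1\le q\le\log_2K$, let $L_q$ be the largest integer with $(2L_q+1)^q\le2^{-q}K$. Take the trigonometric polynomials in the first $q$ summaries with degree at most $L_q$ in each variable. Let $\mathcal S$ be the sum of these spaces, so $\dim\mathcal S\le K$.
3. Fit $y_l\approx\Phi(Z_l)$ by least squares over $\Phi\in\mathcal S$, using $l\in\mathcal C\setminus\{n\}$. Output $\hat a_n=\hat\Phi(Z_n)$.

All lists are ordered by description length. At most $\log_2K$ summaries are used, and only the quantities they involve are computed. Each projection is a semidefinite program, for which accuracy $1/N$ suffices. The running time is therefore polynomial.

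## A Behavioral Model of Conformity and Abstention

### Model

Users have i.i.d. types $T_u$. Notes have i.i.d. parameters $\theta_n\in\mathbb R^k$, whose law $\nu$ has a density and compact support $\Theta$. The first coordinate of $\theta_n$ is $a_n$. The others may describe slant, controversy or anticipated consensus.

Behavior is given by an unknown *channel* $\Pi$:
$$\Pr(\omega_{un}=1,\ r_{un}\in dr\mid T_u,\theta_n)=p\,\Pi(dr\mid T_u,\theta_n).\tag{1}$$
The total mass $w(T,\theta)\le1$ of $\Pi$ measures willingness to rate. The decision to rate may depend on the user, the note, and the report that would be made.

Throughout,
$$d\to\infty,\qquad N\ge d^\eta,\qquad Np\to\lambda\in(0,\infty].\tag{2}$$
The regime of [1], with $p$ constant and $U\asymp N$, is a special case of $\lambda=\infty$. We allow $d$ to diverge arbitrarily slowly.

The information in a rating depends on what is known about its author. Put
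$$\mu_T(d\theta,dr)=\nu(d\theta)\,\Pi(dr\mid T,\theta).$$
If $\lambda<\infty$, let the user's *record* $H$ be a Poisson process with intensity $\lambda\mu_T$. If $\lambda=\infty$, let $H=T$. Define the finite measure
$$P_\theta(dT,dH,dr)=\Pr(dT,dH)\,\Pi(dr\mid T,\theta).$$
When $\Pi$ has a density $\pi$, set
$$\ell=\mathbb E_{P_\theta}[\nabla_\theta\log\pi(r\mid T,\theta)\mid H,r],\qquad J(\theta)=\int\ell\ell^\top dP_\theta,$$
$$V(\theta)=[J(\theta)^{-1}]_{11},\qquad \bar V=\int V\,d\nu .$$

**Definition.** The *risk* of estimates $\delta_n$ of a target $t_n$ is
$$\lim_{B\to\infty}\liminf\ \mathbb E\min\{d(\delta_n-t_n)^2,B\}.$$
A *competitor* is any estimator based on all reports and on the parameters and reference scores of all other notes. It may know $\Pi$, $\nu$ and the law of types. We call $\delta_n$ *efficient* if every competitor has risk at least $\bar V$ and
$$\big(\theta_n,\sqrt d\,(\delta_n-t_n)\big)\Rightarrow\big(\theta,V(\theta)^{1/2}\mathcal N\big),$$
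where $\theta\sim\nu$ and $\mathcal N$ is an independent standard normal. An efficient estimator has risk exactly $\bar V$.

### Results

Formal assumptions and proofs are in Appendix B. In the first three results, $(h_u,f_u)$ is bounded and has a nonsingular covariance matrix.

#### Private-Signal Reporting

Suppose each $r^\star_{un}$ is observed independently with probability $p$, and let $\theta=(a,g)$. Run the split-sample estimator on each half of the users. Average the two outputs and subtract $(Nd)^{-1}\sum_{u,l}\omega_{ul}r_{ul}$. Call the result $\hat\imath_n$.

**Theorem 1.** *Assume (2). Suppose the variances $\sigma_u^2$ are bounded, each $Q_u$ has a locally Lipschitz density, and the Fisher information for location satisfies $\mathbb E I(Q_u)<\infty$. Then $\hat\imath_n$ is efficient for $i_n^c$.*

For comparison, let $x=(1,f)^\top$ and $J_{\rm wls}=\mathbb E[\sigma^{-2}xx^\top]$. This is the precision per rating of inverse-variance weighting when every user parameter is known.

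**Proposition 2.** *In the setting of Theorem 1:*

*(a) If $\lambda=\infty$, then $J=\mathbb E[I(Q)xx^\top]\succeq J_{\rm wls}$. If also $Q$ is independent of $f$, then*
$$V=\frac1{\mathbb E I(Q)}\le\frac1{\mathbb E\sigma^{-2}},$$
*with equality only if $Q$ is almost surely Gaussian.*

*(b) If $\lambda<\infty$ and the noise is Gaussian, then $J\prec J_{\rm wls}$.*

The right side in (a) corresponds to the optimal variance $(\sum_u\sigma_u^{-2})^{-1}$ of [1], with the sum taken over the note's raters. Our variance is half as large for Laplace noise. For the sub-Gaussian law $\frac12N(-1,s^2)+\frac12N(1,s^2)$, the gain is unbounded as $s\to0$. Part (b) shows that, with Gaussian noise and bounded activity, no estimator reaches the inverse-variance benchmark.

#### Strategic Conformity

In [1], a contributor's best response mixes the private evaluation with a noisy forecast of the consensus $m_n$. We let the mixing weight depend on a user's susceptibility $\tau_u\in[0,1]$ and a note's conformity pressure $c_n$:
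$$r_{un}=(1-\tau_uc_n)\,r^\star_{un}+\tau_uc_n\,(m_n+\epsilon^m_{un}).\tag{3}$$
The reporting rule of [1] is the case $\tau\equiv1$, with their $\rho_n$ equal to $1-c_n$.

Assume $0<c<1$ on $\Theta$. Let the two errors be independent Gaussians whose user-specific variances lie between two positive constants. The report is submitted with probability $p\,w(T_u,\theta_n)$. Here $w$ is bounded away from zero, and each of its $\theta$-derivatives is bounded. The platform sees either (3) itself or its rounding to three levels by two fixed thresholds. It knows none of $\tau_u$, $c_n$, $m_n$ or $w$.

**Theorem 3.** *Assume (2), and use $n_0\ge d^{1+\eta}$ expected probes. Suppose that $p\to0$ or that $w$ does not depend on $\theta$.*

*(a) Let $\theta=(a,g,c,m)$. If $\tau$ is nonconstant and independent of $(h,f)$, then $\hat a_n$ is efficient for $a_n$.*

*(b) Let $\tau\equiv1$ and $\theta=(a,g,c)$. If $m_n=m(\theta_n)$ for an unknown smooth function on $\mathbb R^3$ that is nondecreasing in $a$, then $\hat a_n$ is efficient for $a_n$.*

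*(c) Let $\tau\equiv1$ and $\theta=(a,g,c,m)$. Then no competitor is consistent for $a_n$.*

When everyone conforms equally to a freely varying forecast, the loss is therefore irreversible. Differences in susceptibility make it reversible.

#### Statistical guarantee for an arbitrary channel

Assumptions 1–3 below formalize the sampling model, require a smooth and identifiable channel, and bound the variance of the reference scores. Identifiability is required only for an observer who *knows the user types*. Assumption 4 is finiteness of the Fisher information.

**Theorem 4.** *Let $A(\theta_n)$ be the conditional mean of the reference score, which equals $a_n$ for probes. Under Assumptions 1–3,*
$$\hat a_n-A(\theta_n)=O_p(d^{-1/2}).$$
*If Assumption 4 also holds, then $\hat a_n$ is efficient for $A(\theta_n)$.*

**Remark.** For unrestricted channels, the probe budget cannot be reduced to $o(d)$. Shift every $a_n$ by $n_0^{-1/2}$, and reparametrize the channel so that the reports keep their law. With Gaussian private noise as above, the probes have bounded Kullback–Leibler divergence between the two models. In one of the models, any estimator then errs by at least $n_0^{-1/2}/2$ with probability bounded away from zero.

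## Conclusion

The optimal accuracy of a helpfulness score is set by the Fisher information in a rating given its author's record. A platform can attain this accuracy without modeling its contributors, provided their behavior is smooth and identifiable and a small truthful sample is available. If all reports are truthful, the existing ratings supply that sample.

The guarantees are asymptotic, and we have not tested the estimator on platform data. Behavior is treated as fixed. The question raised in [1] of which auditing rules induce truthful reporting is not settled here.

## A. Guide to the Appendix

Section B.1 states the assumptions, and Section B.2 shows that the profiles converge. Section B.3 bounds the error of the regression. Section B.4 proves the matching lower bound and completes Theorem 4. Sections B.5 and B.6 deduce the other results.

## B. Theory Appendix

### B.1 Model and Assumptions

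**Assumption 1 (Sampling).** Types are i.i.d. in a standard Borel space. Independently, the $\theta_n$ are i.i.d. from $\nu$, which has a density and compact support $\Theta$. Given these, user–note pairs act independently according to (1). These laws and $\Pi$ are fixed, and (2) holds.

**Assumption 2 (Smoothness and identifiability).** The channel is defined on a bounded open set $O\supset\Theta$. Put $x_j(T,\theta)=\int\chi_j(r)\,\Pi(dr\mid T,\theta)$.

1. Each $x_j$ is infinitely differentiable in $\theta$, and each derivative is bounded uniformly in $(T,\theta)$.
2. For distinct $\theta,\theta'\in\Theta$, some $x_j(T,\theta)-x_j(T,\theta')$ is not almost surely zero.
3. For $\theta\in\Theta$ and $v\ne0$, some $v^\top\nabla x_j(T,\theta)$ is not almost surely zero.

**Assumption 3 (Reference scores).** There is a random element $R$, independent of the types, note parameters and reports. Given all of these, the $y_n$ are independent, and each is drawn from the same kernel evaluated at $(R,\theta_n)$. Their variances are at most $v_N=O(Nd^{-1-\eta})$. Their means are $A(\theta_n)$, where $A$ is affine and determined by $R$. The coefficients of $A$ are bounded and converge in probability to those of $\theta\mapsto a$.

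**Assumption 4 (Finite information).** We have $\Pi(dr\mid T,\theta)=\pi(r\mid T,\theta)\,\varsigma(dr)$ for a $\sigma$-finite measure $\varsigma$. The density is locally Lipschitz in $\theta$, and
$$\operatorname*{ess\,sup}_{\theta\in O}\ \mathbb E\int\frac{|\nabla\pi|^2}{\pi}\,d\varsigma<\infty .$$
Either $p\to0$, or $w$ does not depend on $\theta$.

We write $\mathbf e=(1,0,\dots,0)^\top$, and $C$ denotes a constant that may change from line to line. We use three standard facts.

* **Grothendieck's inequality** (see [18]). If $X\succeq0$ has diagonal entries at most $1$, then $|\langle E,X\rangle|\le2\|E\|_{\infty\to1}$. Here $\|E\|_{\infty\to1}=\max\{x^\top Ey:\|x\|_\infty,\|y\|_\infty\le1\}$.
* **Symmetrization and contraction** [21, Lemma 6.3 and Theorem 4.12]. Let $S_u(\cdot)$ be i.i.d. processes, $\varepsilon_u$ independent random signs, and $\phi$ an $L$-Lipschitz function with $\phi(0)=0$. Then
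$$\mathbb E\sup_x\Big|\sum_u\{\phi(S_u(x))-\mathbb E\phi(S_u(x))\}\Big|\le4L\,\mathbb E\sup_x\Big|\sum_u\varepsilon_uS_u(x)\Big|.$$
* **Level sets.** A $C^1$ function that vanishes on $\Theta$ has zero gradient there. Indeed, the gradient vanishes Lebesgue-almost everywhere on a level set. It therefore vanishes $\nu$-almost everywhere, and on $\Theta$ by continuity.

### B.2 Convergence of the Profiles

Let $\kappa_j(\theta,\theta')=\mathbb E[x_j(T,\theta)x_j(T,\theta')]$. Since $K\to\infty$, we have $N_0p\to\lambda$.

**Lemma B.1.** *For $l\ne l'$, $\mathbb E\{\hat\kappa_j(l,l')-\kappa_j(\theta_l,\theta_{l'})\}^2\to0$. The same holds with $\chi_j$ replaced by any $\chi$ satisfying $\int\chi^4d\Pi\le1$ for all $T$ and all $\theta\in\Theta$.*

*Proof.* Drop the index $j$ and condition on the note parameters. The vectors $X_u=(\omega_{ul}\chi(r_{ul})/p)_l$ are i.i.d., with $\mathbb EX_{ul}^2\le p^{-1}$ and $\mathbb EX_{ul}^4\le p^{-3}$.

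For $\|x\|_\infty\le1$, put $S_u(x)=x^\top X_u/N_0$. The entries of $X_u$ are independent given $T_u$, and $N_0p$ is bounded below. Hence the envelope $\|X_u\|_1/N_0$ has a bounded fourth moment. Also,
$$\mathbb E\sup_x\Big|\frac1U\sum_u\varepsilon_uS_u(x)\Big|=\frac1{N_0}\sum_l\mathbb E\Big|\frac1U\sum_u\varepsilon_uX_{ul}\Big|\le d^{-1/2}.$$
Apply contraction to $\phi(s)=\min(s^2,B^2)$, and control the truncation by the envelope. This gives
$$\mathbb E\sup_x\Big|\frac1U\sum_uS_u(x)^2-\mathbb ES_1(x)^2\Big|\le\frac{8B}{\sqrt d}+\frac C{B^2},$$
which tends to zero for $B=d^{1/6}$.

Removing the diagonal terms of this centered quadratic form changes the bound by at most $N_0^{-1}(p^{-3}/U)^{1/2}=(N_0p\sqrt d)^{-1}$. Off the diagonal, $\mathbb EG$ equals the matrix $\kappa=(\kappa(\theta_l,\theta_{l'}))$, whose diagonal entries lie in $[0,1]$. Polarization now gives $\mathbb E\|G-\kappa\|_{\infty\to1}=o(N_0^2)$.

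The matrix $\kappa$ belongs to the convex set onto which $G$ is projected. Therefore
$$\|\hat\kappa-\kappa\|_F^2\le\langle G-\kappa,\hat\kappa-\kappa\rangle\le4\|G-\kappa\|_{\infty\to1}.$$
Average over the note parameters and use exchangeability. ∎

Realize the history parameters, for all $N$, as initial segments of one i.i.d. sequence. This sequence is almost surely dense in $\Theta$. Put $e(\theta)=(\kappa_j(\theta,\theta_{l'}))_{j,l'}$.

If $e(\theta)=e(\theta')$ for $\theta,\theta'\in\Theta$, then $\kappa_j(\theta,\cdot)=\kappa_j(\theta',\cdot)$ on $\Theta$. Evaluating at $\theta$ and $\theta'$ gives $\mathbb E\{x_j(T,\theta)-x_j(T,\theta')\}^2=0$ for all $j$, so $\theta=\theta'$. By Stone–Weierstrass, the functions $\zeta\circ e$ thus span a dense subspace of $C(\Theta)$.

Define the limit profile $W$ by letting $W_{(\zeta,j)}$ be the integral of $\zeta(e(\theta))\chi_j(r)$ against $H/\lambda$, or against $\mu_T$ if $\lambda=\infty$. By density and Fourier uniqueness, $W$ determines this measure. In expectations over the limit profile, the map $e$ is held fixed.

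**Lemma B.2.** *For bounded measurable $F$ and finitely supported $t$,*
$$\frac1U\sum_uF(T_u)\exp(\mathrm it\cdot W_u)-\mathbb E[F(T)\exp(\mathrm it\cdot W)]\xrightarrow{p}0 .$$

*Proof.* Let $W_u^\circ$ be the profile computed with $e(\theta_l)$ in place of $\hat e_l$, and let $D_l=\sum_u\omega_{ul}$. For each coordinate,
$$\frac1U\sum_u|W_{u,(\zeta,j)}-W^\circ_{u,(\zeta,j)}|\le\frac1{N_0}\sum_l\frac{D_l}d\,|\zeta(\hat e_l)-\zeta(e(\theta_l))|.$$
We have $\mathbb E(D_l/d)^2\le2$, and $\zeta$ is Lipschitz in finitely many coordinates, all in $[-1,1]$. By Cauchy–Schwarz and Lemma B.1, the right side tends to zero in mean.

Next, $t\cdot W_u^\circ=(N_0p)^{-1}\sum_l\omega_{ul}\varphi(\theta_l,r_{ul})$ for a bounded $\varphi$. Given the note parameters, the users are i.i.d., so it suffices to find the limit of the mean. Given also $T_u=T$, the characteristic function is $\prod_l(1+z_l)$, where
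$$z_l=p\int\Big\{\exp\Big(\frac{\mathrm i\varphi(\theta_l,r)}{N_0p}\Big)-1\Big\}\,\Pi(dr\mid T,\theta_l)=O(1/N_0).$$
The function $\varphi$ involves only finitely many history parameters. The law of large numbers therefore gives
$$\sum_lz_l\to\int\lambda\{\exp(\mathrm i\varphi/\lambda)-1\}\,d\mu_T,$$
read as $\mathrm i\int\varphi\,d\mu_T$ when $\lambda=\infty$. The exponential of this limit is $\mathbb E[\exp(\mathrm it\cdot W)\mid T]$. Bounded convergence completes the proof. ∎

### B.3 The Error of the Calibrated Estimator

For fixed $q$, let $\psi=(\psi_1,\dots,\psi_q)^\top$ and define
$$M(\theta)=\int\psi\,dP_\theta,\qquad S(\theta)=\int\psi\psi^\top dP_\theta .$$
Both are smooth, because each $\psi_i$, and each product of two of them, is a finite sum of terms $\chi_j(r)$ times a trigonometric function of $W$. Let $\Gamma$ be the $q\times k$ Jacobian of $M$, and put $J_q=\Gamma^\top(S+I/q)^{-1}\Gamma$. The formula
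$$v^\top J_qv=\max_{b\in\mathbb R^q}\{2b^\top\Gamma v-b^\top Sb-|b|^2/q\}\tag{4}$$
shows that $J_q$ is nondecreasing in $q$.

**Lemma B.3.** *Almost surely, for all large $q$, the map $M$ embeds a neighborhood of $\Theta$ in $\mathbb R^q$.*

*Proof.* Suppose that all the functions $\int\psi_i\,dP_\theta$ agree at two points of $\Theta$, or that all have zero derivative in a direction $v\ne0$ at one point. Let $D_j(T)$ be the corresponding difference or derivative of $x_j(T,\cdot)$.

Then $\mathbb E[D_j(T)\exp(\mathrm itW_{(\zeta,j)})]=0$ for every rational $t$. Differentiating at $t=0$ gives
$$\int\zeta(e(\vartheta))\,\mathbb E[D_j(T)x_j(T,\vartheta)]\,\nu(d\vartheta)=0\quad\text{for all }\zeta.$$
So $\vartheta\mapsto\mathbb E[D_j(T)x_j(T,\vartheta)]$ vanishes on $\Theta$, and by the level-set fact its gradient does too. Taking the same difference or derivative in $\vartheta$ yields $\mathbb ED_j^2=0$ for all $j$. This contradicts Assumption 2.

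By compactness of $\Theta$ times the unit sphere, finitely many coordinates give an immersion on $\Theta$. An immersion is locally injective, and by compactness finitely many more coordinates separate the remaining pairs. An injective immersion on a compact set is an embedding on some neighborhood of it. ∎

Let $\mathcal F$ be generated by $R$, the types, the history parameters and the history reports. Given $\mathcal F$, the triples $(\theta_l,Z_l,y_l)$, $l\in\mathcal C$, are i.i.d. Let $P$ be the orthogonal projection of $\mathbb R^{\mathcal C}$ onto $\{(\Phi(Z_l))_l:\Phi\in\mathcal S\}$. By Lemma B.3, the decreasing limit
$$V_*=\lim_{q\to\infty}\int\mathbf e^\top J_q^{-1}\mathbf e\,d\nu$$
is almost surely finite.

**Lemma B.4.** *We have*
$$d\,\mathbb E\big[\{(Py)_n-A(\theta_n)\}^2\mid\mathcal F\big]\le V_*+o_p(1),$$
*and $\hat a_n=(Py)_n+o_p(d^{-1/2})$.*

*Proof.* Define
$$M_N(\theta)=\frac1U\sum_u\int\psi(r,W_u)\,\Pi(dr\mid T_u,\theta),$$
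and define $S_N$ likewise with $\psi\psi^\top$. Lemma B.2 applies to each of their derivatives at each point. Assumption 2 makes these derivatives equicontinuous.

Every subsequence therefore has a further subsequence along which, almost surely, $A$ converges and $(M_N,S_N)\to(M,S)$. The latter convergence holds for all $q$, with all derivatives, on compact subsets of $O$. We work pathwise along such a subsequence and fix $q$ as in Lemma B.3.

*Step 1: a smooth predictor.* Near $\Theta$, put
$$\gamma=(S+I/q)^{-1}\Gamma J_q^{-1}\mathbf e .$$
Then $\Gamma^\top\gamma=\mathbf e$ and $\gamma^\top S\gamma\le\mathbf e^\top J_q^{-1}\mathbf e$.

Since $M$ is an embedding, there is a smooth, compactly supported $\Lambda:\mathbb R^q\to\mathbb R^k$ with $\Lambda\circ M=\mathrm{id}$ near $\Theta$. Choose a smooth cutoff $\beta$ that equals $1$ near $\Theta$ and has compact support where this identity holds and $\gamma$ is defined. The maps
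$$\Psi_N=\mathrm{id}+\beta\,(\Lambda\circ M_N-\mathrm{id})$$
converge to the identity uniformly, with all derivatives. They are thus eventually diffeomorphisms of $\mathbb R^k$. Set $\Lambda_N=\Psi_N^{-1}\circ\Lambda$, so that $\Lambda_N\circ M_N=\mathrm{id}$ near $\Theta$. Define
$$\Phi_N(z)=\beta(\vartheta)\big\{A(\vartheta)+\gamma(\vartheta)^\top(z-M_N(\vartheta))\big\},\qquad\vartheta=\Lambda_N(z).$$
For $\theta\in\Theta$, we have exactly $\Phi_N(M_N(\theta))=A(\theta)$. Moreover, uniformly on $\Theta$,
$$\nabla\Phi_N(M_N(\theta))=\gamma+(D\Lambda_N)^\top\{\nabla A-(DM_N)^\top\gamma\}\to\gamma(\theta).$$

The values of $M_N$ lie in $[-1,1]^q$. Multiply $\Phi_N$ by a cutoff that equals $1$ on $[-2,2]^q$ and is supported in $(-3,3)^q$, and extend it $2\pi$-periodically. The properties above persist, and each derivative of $\Phi_N$ is now bounded uniformly in $N$.

*Step 2: its error.* Given $\mathcal F$ and $\theta_l=\theta$, the first $q$ coordinates of $Z_l$ form a sum of independent terms. Each term is $O(1/d)$ and is nonzero with probability at most $p$. The sum has mean $M_N(\theta)$, covariance at most $S_N(\theta)/d$, and fourth central moment $O(d^{-2})$. Taylor's theorem gives
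$$\limsup\ d\,\mathbb E\big[\{\Phi_N(Z_l)-A(\theta_l)\}^2\mid\mathcal F\big]\le\int\mathbf e^\top J_q^{-1}\mathbf e\,d\nu.\tag{5}$$

Truncate the Fourier series of $\Phi_N$ at degree $L_q$ to obtain $\tilde\Phi_N\in\mathcal S$. The uniform error is $O(L_q^{q-s})$ for every $s>q$. Since $L_q\asymp d^{\eta/(3q)}$, this is $o(d^{-1/2})$ for large $s$. Hence (5) also holds for $\tilde\Phi_N$.

*Step 3: the regression.* Let $\mathbf A=(A(\theta_l))_{l\in\mathcal C}$. Orthogonality gives
$$\|Py-\mathbf A\|^2\le\sum_l\{\tilde\Phi_N(Z_l)-A(\theta_l)\}^2+\|P(y-\mathbf A)\|^2 .$$
By Assumption 3, the last term has conditional mean at most $v_NK$. Also $dv_NK/|\mathcal C|=O(d^{-\eta/3})$. Divide by $|\mathcal C|$, use exchangeability, and let $q\to\infty$. This proves the first claim.

If $y_n$ is replaced by $\hat a_n$, the leave-one-out fit becomes a least-squares fit on all of $\mathcal C$. Hence
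$$(1-P_{nn})\{\hat a_n-A(\theta_n)\}=\{(Py)_n-A(\theta_n)\}-P_{nn}\{y_n-A(\theta_n)\}.$$
We have $\mathbb EP_{nn}\le K/|\mathcal C|\to0$. The last term has second moment at most $v_NK/|\mathcal C|=o(1/d)$. The second claim follows. ∎

### B.4 Efficiency (Proof of Theorem 4)

Lemma B.4 proves the rate in Theorem 4. From now on, Assumption 4 is in force. Write $\ell^\circ=\nabla\log\pi$. By Fubini's theorem, $\int\chi_j\nabla\pi\,d\varsigma$ is the weak gradient of $x_j$. It therefore equals $\nabla x_j$ for almost every $(T,\theta)$.

**Lemma B.5.** *For $\nu$-almost every $\theta$, $J_q(\theta)\uparrow J(\theta)$. Consequently, $J^{-1}$ is essentially bounded and $V_*=\bar V$.*

*Proof.* We first check that $\ell$ is a function of $(r,W)$. If $\lambda<\infty$, this holds because $W$ determines $H$.

If $\lambda=\infty$, then $W$ determines $\mu_T$, and hence each $x_j(T,\cdot)$ on $\Theta$. By the level-set fact, it also determines their gradients there. By Fourier uniqueness, it determines the measures $\pi\,d\varsigma$ and $\nabla\pi\,d\varsigma$, and so their ratio $\ell$.

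The $\psi_i$ span a dense subspace of the functions of $(r,W)$ in $L^2(P_\theta)$. Also $\Gamma=\int\psi\ell^\top dP_\theta$. The expression maximized in (4) thus equals
$$v^\top Jv-\int(b^\top\psi-v^\top\ell)^2dP_\theta-|b|^2/q .$$
Its maximum tends to $v^\top Jv$. The remaining claims follow from Lemma B.3 and dominated convergence. ∎

Let $\mathcal G$ be generated by $R$ and by the parameters, reports and reference scores of the notes other than $n$. If $\lambda=\infty$, include the types as well. Jointly, $\mathcal G$ and the types are independent of $\theta_n$. Write $\mathbb E_\theta$ for expectation given $\theta_n=\theta$.

Given the types, the score for $\theta_n$ is $\sum_u\mathsf s_u$, where
$$\mathsf s_u=\omega_{un}\ell_u^\circ-(1-\omega_{un})\frac{p\,\nabla w(T_u,\theta)}{1-p\,w(T_u,\theta)} .$$
Define
$$\bar{\mathsf s}_u=\mathbb E_\theta[\mathsf s_u\mid\mathcal G,\text{ reports on }n],\qquad\Delta=d^{-1/2}\sum_u\bar{\mathsf s}_u .$$

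**Lemma B.6.** *The moments $\mathbb E_\theta|\Delta|^2$ are essentially bounded on $O$, uniformly in large $N$. For $\nu$-almost every $\theta$, we have $\mathbb E_\theta\Delta\Delta^\top\to J(\theta)$ and $\Delta\Rightarrow N(0,J(\theta))$.*

*Proof.* The $\mathsf s_u$ are i.i.d. and centered. By Assumption 4, their first term has second moment $O(p)$ and their second term has second moment $o(p)$. Jensen's inequality gives the uniform bound, and shows that non-raters contribute $o(1)$ to the covariance. If $\lambda=\infty$, then $\bar{\mathsf s}_u=\mathsf s_u$, and the Lindeberg theorem applies directly.

Let $\lambda<\infty$, so that $Np^2\to0$. Condition on $\omega_{un}=1$. Then $\ell^\circ_u$ has a fixed law with finite second moment, so $|\bar{\mathsf s}_u|^2$ is uniformly integrable. Let $H_u$ list the pairs $(\theta_l,r_{ul})$ for the other notes rated by $u$.

The posterior of $T_u$ differs from the limit-model posterior given $(H_u,r_{un})$ in only one factor:
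$$\prod_{l\ne n:\ \omega_{ul}=0}\{1-p\,w(T_u,\theta_l)\}\quad\text{in place of}\quad\exp\Big(-\lambda\int w(T_u,\cdot)\,d\nu\Big).$$
Both factors lie between a positive constant and $1$, and their ratio tends to $1$ in probability. The density $\varrho$ of the limit posterior relative to the actual posterior is therefore bounded and tends to $1$ in probability. Consequently,
$$\mathbb E_\theta\big[|\bar{\mathsf s}_u-\ell(H_u,r_{un})|^2\mid\omega_{un}=1\big]\le\mathbb E_\theta\big[|\ell_u^\circ|^2(1-\varrho)^2\mid\omega_{un}=1\big]\to0 .$$

Two given raters of $n$ share another note with probability at most $Np^2$. By Poisson approximation, their pairs $(H_u,r_{un})$ converge jointly in total variation to independent draws from the normalized $P_\theta$. A second-moment computation then gives
$$d^{-1}\sum_u\omega_{un}F(H_u,r_{un})\to\int F\,dP_\theta$$
in $L^2$, for every bounded $F$. Truncation and uniform integrability yield $d^{-1}\sum_u\bar{\mathsf s}_u\bar{\mathsf s}_u^\top\to J(\theta)$ in $L^1$.

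Given all note parameters, the $\bar{\mathsf s}_u$ are independent and centered. The last limit gives convergence of the conditional covariance of $\Delta$. Uniform integrability gives the conditional Lindeberg condition. ∎

Put $\xi=\mathbf e^\top J(\theta_n)^{-1}\Delta$. By Lemmas B.5 and B.6,
$$\mathbb E\xi^2\to\bar V,\qquad(\theta_n,\xi)\Rightarrow(\theta,V(\theta)^{1/2}\mathcal N).\tag{6}$$

**Lemma B.7.** *Let $A'$ be a $\mathcal G$-measurable affine function whose gradient is bounded and tends to $\mathbf e$ in probability. Let $\delta$ depend only on $\mathcal G$ and the reports on $n$, and put $D=\sqrt d\{\delta-A'(\theta_n)\}$. Then $\delta$ has risk at least $\bar V$ for $A'(\theta_n)$. If $\limsup\mathbb E\min(D^2,B)\le\bar V$ for every $B$, then $D=\xi+o_p(1)$.*

*Proof.* Choose a $C^1$ function $\phi$ with $\phi(x)=x$ on $[-B,B]$, $|\phi(x)|\le\min(|x|,2B)$ and $0\le\phi'\le1$. Let $b\in C_c^\infty(O;\mathbb R^k)$.

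Given the types, the likelihood of the reports on $n$ is locally Lipschitz in $\theta$. Integrate its gradient against $\phi(D)b(\theta)$ by parts, and then integrate over the data. Since $D$ depends only on $\theta$, $\mathcal G$ and the reports, the score may be replaced by its conditional expectation. We obtain
$$\int\mathbb E_\theta[\phi(D)\,b^\top\Delta]\,d\theta=\int\mathbb E_\theta[\phi'(D)\,b^\top\nabla A']\,d\theta-\frac1{\sqrt d}\int\mathbb E_\theta[\phi(D)]\operatorname{div}b\,d\theta .$$
The last term tends to zero. The other two are bounded by a constant times $\|b\|_{L^1}$, uniformly in $N$. We may therefore approximate $J^{-1}\mathbf e$ times the density of $\nu$ by such $b$ in $L^1$. This gives
$$\mathbb E[\phi(D)\xi]=\mathbb E[\phi'(D)V(\theta_n)]+o(1).$$

Since $V$ is bounded, the right side is at least $\bar V-C\Pr(|D|>B)+o(1)$, with $C$ independent of $B$. Using (6) and Markov's inequality,
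$$0\le\mathbb E\{\phi(D)-\xi\}^2\le(1+C/B^2)\,\mathbb E\min(D^2,4B^2)-\bar V+o(1).$$
Letting $B\to\infty$ proves the lower bound.

Under the additional hypothesis, both $\limsup\mathbb E\{\phi(D)-\xi\}^2$ and $\limsup\Pr(\phi(D)\ne D)$ are $O(B^{-2})$. Thus $D-\xi\to0$ in probability. ∎

*Proof of Theorem 4.* Lemma B.7 with $A'=A$ bounds the risk of every competitor. It also applies to $\hat a_n$, which does not use $y_n$. Lemmas B.4 and B.5, together with conditional Jensen's inequality, verify its additional hypothesis. Hence
$$\sqrt d\,\{\hat a_n-A(\theta_n)\}=\xi+o_p(1),\tag{7}$$
and (6) completes the proof. ∎

### B.5 Private-Signal Reporting (Proofs of Theorem 1 and Proposition 2)

*Proof of Theorem 1.* Here $T=(h,f,Q)$ and $w=1$. The Fourier transform of the channel is $\exp\{\mathrm it(a+h+fg)\}\hat Q(t)$. It is smooth in $\theta$, and it is nonzero for small $t$. Since $f$ is nonconstant, Assumption 2 holds. Assumption 4 holds because $f$ is bounded and $\mathbb EI(Q)<\infty$.

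We may take $U$ even, since dropping one user changes the target by $O(1/U)$. When the estimator runs on one half, let $R$ consist of the types in the other half. Then Assumption 3 holds with $v_N=O(1/d)$, and $A(\theta_n)$ is the mean of $s_{un}$ over that other half.

Apply (7) to each half. The two targets average to $U^{-1}\sum_us_{un}$. The two normalized scores satisfy $\Delta=(\Delta^{(1)}+\Delta^{(2)})/\sqrt2$. The subtracted grand mean differs from $(UN)^{-1}\sum_{u,l}s_{ul}$ by $O_p((Nd)^{-1/2})$. Hence $\sqrt d(\hat\imath_n-i_n^c)=\xi+o_p(1)$.

For the lower bound, write $\bar f=U^{-1}\sum_uf_u$, so that
$$i_n^c=(1-1/N)(a_n+\bar fg_n)-\frac1N\sum_{l\ne n}(a_l+\bar fg_l).$$
If $\lambda=\infty$, Lemma B.7 applies directly to the full sample. If $\lambda<\infty$, then $\bar f=O_p(U^{-1/2})=o_p(d^{-1/2})$. Replacing $\bar f$ by zero leaves the risk unchanged, and the lemma applies again. ∎

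*Proof of Proposition 2.* For (a), $\ell^\circ$ is the location score of $Q$ times $x$, which gives the formula for $J$. The classical inequality $\sigma^2I(Q)\ge1$ is an equality only for Gaussian $Q$. If $Q$ is independent of $f$, then $J$ is diagonal because $\mathbb Ef=0$.

For (b), fix $v\ne0$. The record is empty with probability $\exp(-\lambda)$, independently of the type. Therefore
$$v^\top(J_{\rm wls}-J)v\ge\exp(-\lambda)\,\mathbb E\operatorname{Var}\Big(\frac{v^\top x}{\sigma^2}(r-a-h-fg)\,\Big|\,r\Big).$$
Suppose the right side vanishes. Gaussian densities are positive, so this affine function of $r$ must be the same for almost every type. Its slope is nonzero because $f$ is nonconstant. Then $h+fg$ is constant, which contradicts the nonsingular covariance of $(h,f)$. ∎

**Remark (The uncentered intercept).** The consistency statement of [1] concerns $i_n$ and assumes that the mean user factor $\mu_f$ is known. This knowledge is unnecessary here. Suppose, as in [1], that $\mathbb Ei_n=0$ and $\operatorname{Cov}(i_n,g_n)=0$. Suppose also that $\mathbb E[r^4\mid T,\theta]\le B^4$ for a known $B$.

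Compute $\hat\kappa$ on all notes with $\chi(r)=r/B$, and let $1,2$ be two notes other than $n$. Put
$$\tilde a_l=\frac1d\sum_u\omega_{ul}r_{ul},\qquad\tilde g_l=B^2\{\hat\kappa(l,1)-\hat\kappa(l,2)\}-\tilde a_l(\tilde a_1-\tilde a_2).$$
By Chebyshev's inequality and Lemma B.1, these estimate $a_l$ and $(g_1-g_2)(\mathbb E[hf]+g_l\mathbb Ef^2)$ consistently, both at $l=n$ and in empirical mean square. Almost surely $g_1\ne g_2$. Since $a_l=\text{const}+i_l+\mu_fg_l$, the residual at $n$ from regressing $\tilde a$ on $(1,\tilde g)$ converges in probability to $i_n$.

### B.6 Strategic Conformity (Proof of Theorem 3)

The probes satisfy Assumption 3 with $A(\theta)=a$ and $v_N=O(N/n_0)$. Given $(T,\theta)$, the report (3) is Gaussian with variance bounded away from zero. Its mean and variance have bounded derivatives of every order. This gives Assumptions 2(1) and 4, with or without rounding.

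The mean of (3) is a smooth function of finitely many $x_j$. Without rounding, read it from the phase of the characteristic function at a small frequency. With rounding, the cell masses are linear in the $x_j$. After division by $w$, their cumulative sums determine the two standardized thresholds, and hence the mean. It therefore suffices to verify Assumptions 2(2) and 2(3) for the mean, which is
$$h+a+fg+\tau\,c(m-a)-\tau h\,c-\tau f\,cg .$$

(a) The variables $1,f,\tau,\tau h,\tau f$ are linearly independent. The mean thus determines $(a,g,c,c(m-a))$ linearly. Since $c>0$, this is an injective immersion of $\theta$, and Theorem 4 applies.

(b) The variables $1,h,f$ are linearly independent, so the mean determines
$$\big((1-c)a+cm,\ \ 1-c,\ \ (1-c)g\big)\tag{8}$$
linearly. The last two coordinates determine $c$ and $g$. The derivative of the first with respect to $a$ is at least $1-c>0$. Hence (8) is an injective immersion, and Theorem 4 applies.

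(c) The law of the report (3) depends on $\theta_n$ only through (8). In the case $w=w(T)$, the same is true of the whole channel, so a competitor is conditionally independent of $a_n$ given (8). Since $\nu$ has a density and $0<c<1$, the conditional law of $a_n$ given (8) has no atoms. Therefore
$$\Pr(|\delta_n-a_n|\le\varepsilon)\le\mathbb E\sup_z\Pr\big(|a_n-z|\le\varepsilon\mid(8)\big).$$
The right side does not depend on $N$ and tends to zero with $\varepsilon$, so no competitor is consistent.

Part (c), and the irreversibility noted after the theorem, are asserted only for this case, in which $w$ does not depend on $\theta$, as in [1]. If willingness to rate depends on the note, the pattern of participation may itself identify $a_n$, and Theorem 4 applies whenever Assumption 2 holds. ∎
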